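# Sharp sample complexity for learning monomials over highly-correlated variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a monomial in $k$ out of $p$ Gaussian variables whose pairwise correlations are at most $1-\epsilon$ in absolute value. Andoni, Dudeja, Hsu and Vodrahalli (2019) proved that taking logarithms and minimizing the $\ell_1$ norm succeeds with roughly $(k^2\log k/\epsilon)\log^2 p$ examples. We show that the correct order is the square root of this bound. Once $\log p$ exceeds a fixed power of $\log(k/\epsilon)$, the worst-case sample complexity of their method is
$$\Theta\big(k\sqrt{\log k/\epsilon}\,\log p\big).$$
The lower bound uses exponents $\pm1$, which their theorem allows. For multilinear monomials we prove it without the factor $\sqrt{\log k}$. We also determine, up to powers of $\log(k/\epsilon)$, the sample size at which their restricted eigenvalue bound holds. Finally, under multiplicative noise, we give a polynomial-time estimator of the exponents whose $\ell_\infty$ error is minimax optimal up to a universal constant.

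**Keywords:** attribute-efficient learning, monomials, log-transform, basis pursuit, restricted eigenvalues, minimax rates

## 1. Introduction

Suppose that we see $n$ independent examples
$$x\sim\mathcal N(0,\Phi),\qquad y=\prod_{j\in S}x_j^{\beta_j},\qquad |S|\le k,$$
and wish to find $\beta\in\mathbb R^p$. The correlation matrix $\Phi$ is unknown and may be singular. We assume only that its off-diagonal entries are at most $1-\epsilon$ in absolute value. Throughout, put
$$\lambda:=\sqrt{\frac{\epsilon}{\log(16k)}},\qquad B:=\frac k\lambda,\qquad L:=\log(eB).$$

Andoni et al. (2019) apply $\log|\cdot|$ to the data, which makes the model linear. Their main theorem says that the transformed design has restricted eigenvalue at least of order $\lambda$ once $n$ exceeds $B^2\log^2p$ times a further logarithmic factor. Basis pursuit then recovers $\beta$. We know of no later improvement for this problem, and general results on sparse regression leave three gaps.

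1. The transformed features are dependent, unbounded and not sub-Gaussian. After truncation, one can use results for bounded designs (Rudelson and Zhou, 2013; Brugiapaglia et al., 2021). These multiply $\log p$ by the squared truncation level and by further logarithms.
2. The usual lower bound $k\log(p/k)$ for $\ell_1$ minimization does not show whether correlations cost anything.
3. Under multiplicative noise, the restricted eigenvalue analysis gives an error proportional to $1/\lambda$. The information in the data suggests $1/\sqrt\lambda$.

**Our contributions.** We prove that basis pursuit succeeds with $O(B(\log p+L^5))$ examples (Theorem 4), and that it can require $\Omega(B\log p)$ (Theorem 6). For $\log p\ge CL^5$, this determines the dependence on all three parameters up to a universal constant. The restricted eigenvalue bound itself holds with $O(BL^4\log p)$ examples (Theorem 5), and it too can require $\Omega(B\log p)$.

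With noise of level $\sigma$, a new algorithm attains $\ell_\infty$ error $O(\sigma\sqrt{\log p/(n\lambda)})$, and no estimator does better (Theorem 9).

Two tools drive the upper bounds. The first is a bounded oscillating function $\psi$ such that $\psi(x_j)$ correlates with $\log|x_j|$ and almost not at all with any other transformed feature. The second is an entropy argument. It shows that the large values of the logarithms that matter for recovery are explained by a subspace of dimension $O(L^3)$, so their cost does not multiply $\log p$.

## 2. Preliminaries

### 2.1. Problem statement

Call a covariance matrix $\Phi$ *$\epsilon$-separated* if $\Phi_{jj}=1$ for all $j$ and $|\Phi_{jl}|\le1-\epsilon$ for $j\ne l$. We observe $n$ independent copies of $(x,\hat y)$, where
$$x\sim\mathcal N(0,\Phi),\qquad z=\log|x|,\qquad \hat y=\langle z,\beta\rangle+\eta. \tag{1}$$
Here $\Phi$ is $\epsilon$-separated, $\beta\in\mathbb R^p$ has support $S$ of size at most $k$, and $\eta\sim\mathcal N(0,\sigma^2)$ is independent of $x$. A monomial with multiplicative noise $e^\eta$ gives (1) with $\hat y=\log|y|$. The noiseless case is $\sigma=0$. Let $Z\in\mathbb R^{n\times p}$ have the observed vectors $z$ as its rows.

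### 2.2. Concepts and results from compressed sensing and empirical processes

**Definition 1** *The restricted eigenvalue of $Z$ on $S$ is*
$$\tilde\lambda(S):=\min\{\tfrac1n\|Zv\|_2^2:\ \|v\|_2=1,\ \|v_{S^c}\|_1\le3\|v_S\|_1\}.$$

Every $v$ in this minimum has $\|v\|_1\le4\sqrt k$. Below, $\hat{\mathbb E}$ denotes the average over the sample in use.

**Theorem 2 (Brugiapaglia et al., 2021, Theorem 1.1)** *There are universal constants $\theta_0,C>0$ with the following property. Let $X$ be a random vector in $[-M,M]^p$, let $\mathcal T\subseteq\{v:\|v\|_1\le\sqrt D\}$, and let $0<\theta<\theta_0$. Take $m\ge CM^2\theta^{-2}D\log(ep)\log^2(DM^2/\theta)$ independent copies of $X$. With probability at least $1-2e^{-\theta^2m/(DM^2)}$,*
$$\sup_{v\in\mathcal T}|(\hat{\mathbb E}-\mathbb E)\langle X,v\rangle^2|\le C\theta\Big(1+\sup_{v\in\mathcal T}\mathbb E\langle X,v\rangle^2\Big).$$

**Theorem 3** *Let $\mathcal A$ be a class of slabs or halfspaces of VC dimension at most $d$, with $d\ge1$. Take $m$ i.i.d. points.*

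1. *If $|w|\le K$ and $\delta\le1/2$, then with probability at least $1-\delta$,*
$$\sup_{A\in\mathcal A}|(\hat{\mathbb E}-\mathbb E)[w1_A]|\le C\sqrt{\frac{\mathbb E[w^2]\,(d+\log(1/\delta))}m}+\frac{CK\log(1/\delta)}m.$$
2. *If $m\ge C(d/\theta)\log(2/\theta)$, then with probability at least $0.99$, every $A\in\mathcal A$ of probability at least $\theta$ contains a sample point.*

Part 1 combines van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1) with the inequality of Bousquet (2002). Part 2 is the net theorem of Haussler and Welzl (1987), in the form given by Blumer et al. (1989).

### 2.3. Additional notation

The letters $c,C$ denote positive universal constants that may change from line to line. We write $f_v:=\langle z,v\rangle$, and $\gamma$ denotes a standard normal variable. The map $\operatorname{top}_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. Confidence parameters $\delta$ lie in $(0,1/2]$.

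## 3. Learning sparse monomials

### 3.1. Algorithms

Without noise we use the method of Andoni et al. (2019), in the basis pursuit form of their Remark 6.

**Algorithm 1.** Return a minimizer of $\|b\|_1$ subject to $f_b=\hat y$ on every example.

With noise we use the function
$$\psi(t):=-\frac1{A_\Omega}\int_\Omega^{2\Omega}\cos(\omega t)\,d\omega,\qquad \Omega:=\frac{C_0}\lambda, \tag{2}$$
where $A_\Omega$ is chosen so that $\mathbb E[\psi(\gamma)\log|\gamma|]=1$. The universal constants $C_0,C_1,C_2$ are fixed in the proofs.

**Algorithm 2.** Given $k,\epsilon,\delta$ and $\sigma>0$, set
$$\ell=\log\frac{2p}\delta,\qquad T=\Big\lceil\log_2\frac n\ell\Big\rceil,\qquad \mathcal E_r=C_12^r\sigma\sqrt{\frac\ell{n\lambda}},\qquad\delta_r=\frac{2^{-r}\delta}{6p}.$$

1. On $\lfloor n/2\rfloor$ examples, minimize $\|b\|_1$ subject to $\hat{\mathbb E}(\hat y-f_b)^2\le4\sigma^2$. Set $b^{T+1}=\operatorname{top}_k(b)$.
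2. For $r=T,\dots,1$, take two unused batches of $m_r=\lfloor n/(8r^2)\rfloor$ examples each.
   - On the first batch, find $b$ such that $\|b-b^{r+1}\|_1\le4k\mathcal E_r$ and $\hat{\mathbb E}[\psi(x_j)^2(\hat y-f_b)^2]\le C_2\sigma^2/\lambda$ for all $j$. Report failure if there is none.
   - Split the second batch into $\lceil8\log(1/\delta_r)\rceil$ equal blocks, discarding any remainder. Let $\tilde b_j$ be $b_j$ plus the median of the block means of $\psi(x_j)(\hat y-f_b)$. Set $b^r=\operatorname{top}_k(\tilde b)$.
3. Return $\hat\beta=b^1$.

Algorithm 2 uses at most $n$ examples and solves $O(\log n)$ convex programs of polynomial size.

### 3.2. Performance guarantees

Our main theorem concerns exact recovery.

**Theorem 4** *Fix $\Phi$ and $\beta$ in model (1), with $\sigma=0$. Suppose that*
$$n\ge CB\big(\log p+L^4\log(eB/\delta)\big). \tag{3}$$
*With probability at least $1-\delta$, every $b$ with $\|b\|_1\le\|\beta\|_1$ satisfies*
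$$\|b-\beta\|_1\le CkB\cdot\tfrac1n\|Z(b-\beta)\|_1.$$
*In particular, $\beta$ is the unique minimizer in Algorithm 1.*

The next theorem gives the conclusion of Andoni et al. (2019, Theorem 4), up to a universal constant, for all supports at once. It is the most direct of our results, since it comes from combining Theorem 2 with truncation.

**Theorem 5** *If $n\ge CBL^4\log(2p/\delta)$, then with probability at least $1-\delta$, we have $\tilde\lambda(S)\ge c\lambda$ for every nonempty $S$ of size at most $k$.*

Neither conclusion is possible in general with fewer than $cB\log p$ examples.

**Theorem 6** *Let $k\ge2$, $\epsilon\le1/4$, $p\ge CB^3$ and $\sigma=0$. In each of the following cases, there are an $\epsilon$-separated $\Phi$ and a $k$-sparse $\beta$ such that, with probability at least $0.9$, $\beta$ is not a minimizer in Algorithm 1 and $\tilde\lambda(S)=0$.*

1. *$n\le cB\log p$, with $\beta\in\{-1,0,1\}^p$.*
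2. *$n\le ck\epsilon^{-1/2}\log p$, with $\beta\in\{0,1\}^p$. Here the algorithm fails even with the added constraint $b\ge0$.*

**Corollary 7** *Let $k\ge2$, $\epsilon\le1/4$ and $\log p\ge CL^5$. In the worst case over $\Phi$ and $\beta$, the number of noiseless examples that Algorithm 1 needs to succeed with probability $0.9$ is*
$$\Theta\big(k\sqrt{\log k/\epsilon}\,\log p\big).$$

**Remark 8** Theorem 4 also covers the Lasso with penalty $\vartheta>0$. Without noise, its error $h$ satisfies $\|\beta+h\|_1\le\|\beta\|_1$ and $\|Zh\|_2^2/n\le2\vartheta\|h\|_1$. Hence $\|h\|_1\le Ck^2B^2\vartheta$.

For noisy data, the lower bound applies to every estimator.

**Theorem 9** *Let $\sigma>0$.*

1. *If $n\ge CBL^7\log(2p/\delta)$, then with probability at least $1-\delta$, Algorithm 2 returns a $k$-sparse $\hat\beta$ with*
$$\|\hat\beta-\beta\|_\infty\le C\sigma\sqrt{\frac{\log(2p/\delta)}{n\lambda}}.$$
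2. *Let $k\ge2$, $\epsilon\le1/4$ and $p\ge16k^2$. There is an $\epsilon$-separated $\Phi$ such that, for every $n$ and every estimator, some $k$-sparse $\beta\in\mathbb R^p$ gives*
$$\|\hat\beta-\beta\|_\infty\ge c\sigma\sqrt{\frac{\log p}{n\lambda}}$$
*with probability at least $1/2$.*

**Remark 10** Part 1 gives an $\ell_2$ error of order $\sigma\sqrt{k\log p/(n\lambda)}$. This is smaller by a factor $\sqrt\lambda$ than the Lasso bound that follows from Andoni et al. (2019, Remark 8). Rounding recovers integer exponents exactly when $n\ge C(kL^7+\sigma^2)\log(2p/\delta)/\lambda$. The coefficient of $\sigma^2$ here is $B$ times smaller than the one that the Lasso bound requires.

## 4. Analysis of the $\log|\cdot|$-transformed data

The proofs have three steps. We first compute the correlations of $\psi$ with the features. We then determine the worst-case order of the population restricted eigenvalue. Finally, we pass to finite samples. Complete proofs are in the appendices.

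### 4.1. A dual function for the transform

**Lemma 11** *Let $\kappa=(16k)^{-2}$. For a large enough $C_0$, the function (2) has the following properties.*

1. *$\|\psi\|_\infty\le C/\lambda$, $\ \mathbb E\psi(x_j)^2\le C/\lambda$, and $\mathbb E[\psi(x_j)z_j]=1$.*
2. *For $j\ne l$, $\ |\mathbb E[\psi(x_j)z_l]|\le\kappa$ and $|\mathbb E[\psi(x_j)\psi(x_l)]|\le\kappa/\lambda$.*

The proof, in Appendix A, is a Fourier calculation. From now on, write
$$w_v:=\sum_jv_j\psi(x_j).$$

### 4.2. Population restricted eigenvalues

Lemma 11 gives a short proof of the population bound of Andoni et al. (2019, Theorem 10), up to a constant.

**Lemma 12** *If $\|v\|_2=1$ and $\|v\|_1\le4\sqrt k$, then $\mathbb Ef_v^2\ge c\lambda$.*

**Proof** We have $\kappa\|v\|_1^2\le1/16$. Lemma 11 therefore gives $\mathbb E[w_vf_v]\ge15/16$ and $\mathbb Ew_v^2\le C/\lambda$. Apply the Cauchy–Schwarz inequality. ■

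This order is attained, including the factor $\sqrt{\log k}$, in two strong senses.

**Lemma 13** *For $k\ge2$ and $\epsilon\le1/4$, there are an $\epsilon$-separated $k\times k$ covariance matrix and vectors $h,v\in\mathbb R^k$ such that*
$$\|h\|_1=1,\quad\mathbb Ef_h^2\le C\lambda/k,\qquad\qquad\|v\|_\infty\ge1,\quad\mathbb Ef_v^2\le C\lambda.$$

The construction, in Appendix D, places the variables in a small cluster of dimension $O(\log k)$. A dimension count then cancels all Hermite components of degree below $c\log k$.

### 4.3. Analysis of the sample

The main technical lemma is the following. Its second choice of $\Lambda$ has no factor $L$ in front of $\log|J|$.

**Lemma 14** *Fix a $k$-sparse $s$ with $\|s\|_\infty\le1$ and a nonempty set $J\subseteq[p]$. Let $\Lambda$ be either*
$$L^2\log(|J|/\delta)\qquad\text{or}\qquad\log|J|+L^5+L^2\log(1/\delta).$$
*With probability at least $1-\delta$ over $m$ examples,*
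$$\max_{l\in J}|\hat{\mathbb E}[w_sz_l]-s_l|\le\frac1{32}+C\Big(\sqrt{\frac{B\Lambda}m}+\frac{B\Lambda}m\Big).$$

Appendix B proves this lemma and deduces Theorem 4. The next lemma, proved in Appendix C, is used for Theorems 5 and 9.

**Lemma 15** *Let $\phi$ be a function of $x$ with $|\phi|\le1$, and let $D\ge1$. Given $m\ge CD\log^4(eD)\log(2p/\delta)$ examples, with probability at least $1-\delta$,*
$$\mathbb E[\phi^2f_v^2]\le4\hat{\mathbb E}[\phi^2f_v^2]+C\|v\|_1^2/D\qquad\text{for all }v\in\mathbb R^p.$$

For Theorem 6, we show in Appendix D that many irrelevant features can reproduce any small vector exactly.

**Lemma 16** *Fix $t\in\mathbb R^n$. Let $\xi=(\log|t_i+\gamma_i|)_{i\le n}$ with independent standard normal $\gamma_i$, and let $\mu=\mathbb E\xi$. Define*
$$\mathcal D(a):=\sum_{i=1}^n\big[a_i^2+(1+t_i^2)(e^{a_i}-1)^2\big].$$
*If $N\ge\max(n^2,C)$, then with probability at least $0.99$, the convex hull of $N$ independent copies of $\xi$ contains $\mu+a$ for every $a$ with $\mathcal D(a)\le c\log N$.*

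## 5. Related work

### 5.1. Transformed Gaussian features

The model, Algorithm 1 and the population lower bound are due to Andoni et al. (2019). Guo and Zhang (2019) bound eigenvalues for general coordinatewise transforms by those of $\Phi$, which gives no positive bound when $\Phi$ is singular. Eigenvalues of related kernels on separated points have been studied for ReLU networks (e.g., Oymak and Soltanolkotabi, 2020).

For noiseless integer coefficients and very precise data, lattice reduction can solve linear regression from one observation (Gamarnik and Zadik, 2018). Theorem 6 should therefore be read as a limit on $\ell_1$ minimization and restricted eigenvalues. Our upper bounds do not need integer exponents.

### 5.2. Sparse recovery from dependent designs

The iterative dual certificate in Appendix B is the golfing scheme of Gross (2011). Candès and Plan (2011) applied it to isotropic designs, and Kueng and Gross (2014) to anisotropic ones, with bounds that depend on a condition number and an incoherence parameter. Burstein et al. (2026) use entropic descent to sharpen restricted isometry bounds for subsampled Fourier and Hadamard matrices. Those systems are bounded and orthonormal, and ours is neither.

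Lemma 14 uses Maurey's sampling argument (Pisier, 1981) and an entropy increment in the spirit of Chang's lemma (Chang, 2002; Impagliazzo et al., 2014). The correction step of Algorithm 2 follows the debiasing idea of Zhang and Zhang (2014), with $\psi$ in place of an estimated inverse covariance.

### 5.3. Lower bounds

Kelner et al. (2021) use sparse near-dependencies to defeat the Lasso on Gaussian designs, and Theorem 6 follows that principle. Lemma 16 uses the known link between halfspace depth and random convex hulls (Guédon et al., 2019; Hayakawa et al., 2023).

## 6. Summary and open problems

We have shown the following.

1. For large $p$, the log-transform followed by basis pursuit needs $\Theta(B\log p)$ examples in the worst case.
2. A polynomial dependence on $1/\epsilon$ is unavoidable for this method, even for multilinear monomials.
3. Under multiplicative noise, the minimax $\ell_\infty$ rate is attainable in polynomial time without knowing $\Phi$.

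Three logarithmic gaps remain. We do not know whether the additive term in (3) is needed, whether the factor $L^4$ in Theorem 5 can be removed, or whether nonnegative exponents require the factor $\sqrt{\log k}$.

## References

A. Andoni, R. Dudeja, D. Hsu, K. Vodrahalli. Attribute-efficient learning of monomials over highly-correlated variables. *ALT*, 2019.

A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 2021.

W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

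E. Candès, Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.

D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

Z. Guo, C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897, 2019.

D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, 2023.

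R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

R. Kueng, D. Gross. RIPless compressed sensing from anisotropic measurements. *Linear Algebra Appl.*, 2014.

S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*, 2013.

A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.

## Appendix A. Supporting estimates and proof of Lemma 11

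### A.1. Truncation

Let $[t]_M$ denote $t$ clipped to $[-M,M]$. Put $\bar z_l=[z_l]_M$ and $z_l'=z_l-\bar z_l$. Since $\mathbb P(|z_l|>t)\le2e^{-t}$, integration gives
$$\mathbb E|z_l'|\le2e^{-M},\qquad\mathbb E(z_l')^2\le4e^{-M},\qquad\mathbb Ee^{|z_l'|/2}\le1+2e^{-M}.\tag{4}$$
By the last inequality and a Chernoff bound, with probability at least $1-\delta$ over $m$ examples,
$$\max_{l\in J}\hat{\mathbb E}|z_l'|\le4e^{-M}+2\log(|J|/\delta)/m.\tag{5}$$

### A.2. Logarithms of shifted Gaussians

**Lemma 17** *Let $t\in\mathbb R$, $t_*=\max(|t|,1)$ and $Q=|t+\gamma|/t_*$. Then:*

1. *$\mathbb Ee^{|\log Q|/2}\le C$.*
2. *$\|\log Q\|_{L^4}\le C/t_*$ and $\operatorname{var}(\log Q)\ge c/t_*^2$.*
3. *$\|\log(|t^2-\gamma^2|/t_*^2)\|_{L^4}\le C/t_*^2$.*

**Proof** For $u\le1/2$, the event $Q\le u$ confines $\gamma$ to an interval of length $2ut_*$. If $|t|>1$, the density on that interval is at most $e^{-t^2/8}$. Thus $\mathbb P(Q\le u)\le Cu$ for every $t$, and $\mathbb EQ^{-1/2}\le C$. Also $Q\le1+|\gamma|$. This proves part 1.

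Part 1 bounds the eighth moments of the logarithms in parts 2 and 3, which proves both upper bounds for $|t|\le2$. Let $|t|>2$. On $\{|\gamma|\le|t|/2\}$, the two logarithms have absolute values at most $2|\gamma/t|$ and $2\gamma^2/t^2$. The complement has probability at most $2e^{-t^2/8}$, so by Cauchy–Schwarz it contributes at most $Ce^{-t^2/16}$ to each fourth moment.

For the variance, take $t\ge0$ by symmetry. The values of $\log Q$ on $\{\gamma\in[0,1]\}$ and on $\{\gamma\in[2,3]\}$ differ by at least $\log\frac{t+2}{t+1}\ge\frac1{3t_*}$. Both events have constant probability. ■

### A.3. Proof of Lemma 11

Let $G(s)=\mathbb E[\cos(s\gamma)\log|\gamma|]$. Gaussian integration by parts gives
$$G'(s)=-sG(s)-I(s),\qquad I(s):=\mathbb E\frac{\sin(s\gamma)}\gamma=\int_0^se^{-t^2/2}dt.$$
Hence
$$-G(s)=e^{-s^2/2}\Big(-G(0)+\int_0^se^{t^2/2}I(t)\,dt\Big).$$
Jensen's inequality gives $G(0)<0$, so the even function $-G$ is positive. By l'Hôpital's rule, $-sG(s)\to\sqrt{\pi/2}$ as $s\to\infty$. Therefore
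$$\frac c{1+|s|}\le-G(s)\le\frac C{1+|s|}.$$
It follows that $A_\Omega=-\int_\Omega^{2\Omega}G$ lies in $[c,C]$ for all $\Omega\ge1$, and that $\|\psi\|_\infty\le C\Omega$. The identity $\mathbb E[\psi(x_j)z_j]=1$ is the definition of $A_\Omega$.

Write $\rho=\Phi_{jl}$, allowing $j=l$. For $\omega,\omega'\ge\Omega$,
$$0\le\mathbb E[\cos(\omega x_j)\cos(\omega'x_l)]=\frac12\sum_\pm e^{-(\omega^2+\omega'^2\pm2\rho\omega\omega')/2}\le e^{-(\omega-\omega')^2/2}e^{-(1-|\rho|)\Omega^2}.$$
Integrating gives $|\mathbb E[\psi(x_j)\psi(x_l)]|\le C\Omega e^{-(1-|\rho|)\Omega^2}$.

Now let $j\ne l$. Conditioning on $x_l$ gives
$$\mathbb E[\cos(\omega x_j)z_l]=e^{-(1-\rho^2)\omega^2/2}G(\rho\omega).$$
The integral of the absolute value over $[\Omega,2\Omega]$ is at most $Ce^{-\epsilon\Omega^2/2}$ if $|\rho|\ge1/2$, and at most $C\Omega e^{-3\Omega^2/8}$ otherwise. In both cases,
$$|\mathbb E[\psi(x_j)z_l]|\le Ce^{-\epsilon\Omega^2/4}.$$

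None of these constants depends on $C_0$, and $e^{-\epsilon\Omega^2}=(16k)^{-C_0^2}$. Fixing a large $C_0$ proves the lemma. ■

## Appendix B. Proofs of Lemma 14 and Theorem 4

### B.1. Proof of Lemma 14

We may assume $s\ne0$. Write $w=w_s$. By Lemma 11, there is $K=CB\ge1$ with
$$|w|\le k\|\psi\|_\infty\le K,\qquad\mathbb Ew^2\le K,\qquad|\mathbb E[wz_l]-s_l|\le k\kappa\le1/256.$$
Set $M=\log(400K)\le CL$. By (4) and (5), with probability at least $1-\delta/3$, all $l\in J$ satisfy
$$|(\hat{\mathbb E}-\mathbb E)[wz_l']|\le\frac6{400}+\frac{2K\log(3|J|/\delta)}m.$$
Since $1/256+6/400<1/32$, it remains to bound $(\hat{\mathbb E}-\mathbb E)[w\bar z_l]$.

The variable $w\bar z_l$ is bounded by $KM$ and has second moment at most $KM^2$. Bernstein's inequality proves the lemma for the first choice of $\Lambda$. The second choice takes five steps.

**Step 1: splitting along a subspace.** Write $x_l=\langle u_l,g\rangle$, with unit vectors $u_l$ and a standard Gaussian vector $g$. For a subspace $V$, let $g_V$ be the projection of $g$ onto $V$, and define
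$$\tilde z_l=\log\max\{|\langle u_l,g_V\rangle|,\ \operatorname{dist}(u_l,V)\},\qquad R_l=\bar z_l-[\tilde z_l]_M.$$
If $u_l\in V$, then $R_l=0$. Otherwise, given $g_V$, the difference $z_l-\tilde z_l$ has the law of $\log Q$ in Lemma 17. Clipping is a contraction, so for every $V$,
$$|R_l|\le2M,\qquad\mathbb E[R_l^2e^{|R_l|/4}\mid g_V]\le C.\tag{6}$$
We now choose $V$, independently of the sample.

**Step 2: capturing the large values of $w$.** Let $S'$ be the support of $s$. The function $w$ is the mean of $|S'|s_j\psi(x_j)\in[-K,K]$ over a uniform $j\in S'$. Let $w'$ be the average over $\lceil96M^3\rceil$ independent choices of $j$. For each fixed $g$, Hoeffding's inequality bounds the probability that $|w-w'|>K/(4M)$ by $2e^{-3M}$. By Fubini's theorem, we can fix the indices so that
$$\mathcal B:=\{|w-w'|>K/(4M)\}\quad\text{has}\quad\mathbb P(\mathcal B)\le2e^{-3M}.$$
Let $V_0$ be the span of the chosen $u_j$. Then $w'$ is a function of $g_{V_0}$.

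**Step 3: an entropy increment.** Let $F=(w^2+K)/\mathbb E(w^2+K)$. Then $1/2\le F\le K+1$ and $w^2\le2KF$. Put
$$F_V=\mathbb E[F\mid g_V],\qquad\operatorname{Ent}(V)=\mathbb E[F_V\log F_V]\in[0,M].$$
Start from $V=V_0$. While adding some $u_l$ to $V$ raises $\operatorname{Ent}$ by more than $1/M$, add it. There are at most $M^2$ additions, so the final subspace has $\dim V\le CM^3$.

Fix $l$, and put $V'=V+\mathbb Ru_l$ and $U=R_l^2/(8M)$. The variable $U$ is a function of $g_{V'}$, and $U\le|R_l|/4$. From $e^U\le1+Ue^U$ and (6), we get $\mathbb E[e^U\mid g_V]\le1+C/M$. Jensen's inequality for the probability density $F_{V'}$ gives
$$\mathbb E[FU]-\big(\operatorname{Ent}(V')-\operatorname{Ent}(V)\big)=\mathbb E\Big[F_{V'}\log\frac{e^UF_V}{F_{V'}}\Big]\le\log\mathbb E[e^UF_V]\le\frac CM.$$
The entropy difference is at most $1/M$ by the stopping rule. Hence $\mathbb E[FR_l^2]\le C$, and
$$\mathbb E[w^2R_l^2]\le CK\qquad\text{for all }l.\tag{7}$$

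**Step 4: the remainders.** We claim that
$$\mathbb E\big[w^2R_l^2e^{|wR_l|/(4K)}\big]\le CK.\tag{8}$$
Split the expectation into three events.

- On $\{|w|\le K/M\}$, the exponent is at most $1/2$, so (7) applies.
- The event $\mathcal B$ contributes at most $4K^2M^2e^{M/2}\cdot2e^{-3M}\le C$.
- Elsewhere, $|w|\le2|w'|$ and the event $\mathcal G=\{|w'|>K/(2M)\}$ holds. Since $w'$ is a function of $g_V$, (6) bounds this contribution by $C\,\mathbb E[w'^21_{\mathcal G}]$. On $\mathcal G\setminus\mathcal B$ we have $|w'|\le2|w|$. So $\mathbb E[w'^21_{\mathcal G}]\le4K+K^2\mathbb P(\mathcal B)\le CK$.

This proves (8). For $Y=wR_l$ and $|\theta|\le1/(4K)$, Taylor's formula now gives $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{CK\theta^2}$. A Chernoff bound and a union bound show that, with probability at least $1-\delta/3$,
$$\max_{l\in J}|(\hat{\mathbb E}-\mathbb E)[wR_l]|\le C\sqrt{\frac{K\log(|J|/\delta)}m}+\frac{CK\log(|J|/\delta)}m.$$

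**Step 5: the low-dimensional part.** We have
$$[\tilde z_l]_M=M-\int_{-M}^M1\{\tilde z_l\le t\}\,dt.$$
Each event in the integral is empty or is a slab $\{|\langle a,g\rangle|\le e^t\}$ with $a\in V$. These slabs include the whole space, and their VC dimension is $O(M^3)$. By Theorem 3(1), with probability at least $1-\delta/3$,
$$\max_l\big|(\hat{\mathbb E}-\mathbb E)\big[w[\tilde z_l]_M\big]\big|\le CM\sqrt{\frac{K(M^3+\log(1/\delta))}m}+\frac{CMK\log(1/\delta)}m.$$
Adding the bounds of Steps 4 and 5 completes the proof. ■

### B.2. Proof of Theorem 4

The case $\beta=0$ is trivial. Let $T=\lceil\log_4(2k)\rceil\le CL$. Take disjoint batches of sizes $m_t=\lfloor n/(2t^2)\rfloor\ge n/(4t^2)$ for $t=1,\dots,T$, and write $\hat{\mathbb E}_t$ for the average over batch $t$.

Let $s$ be $\operatorname{sgn}(\beta)$ or one of the basis vectors $e_j$, $j\in S$. Define
$$s^{(0)}=s,\qquad\zeta^{(t)}=\hat{\mathbb E}_t[w_{s^{(t-1)}}z],\qquad s^{(t)}=s^{(t-1)}-\zeta^{(t)}_S.$$
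Suppose that $\|s^{(t-1)}\|_\infty\le4^{1-t}$. Condition on the earlier batches, and apply Lemma 14 twice to $4^{t-1}s^{(t-1)}$, with confidence parameter $\delta/(2T(k+1))$.

- Take $J=S$ and the first $\Lambda$, which is at most $CL^2\log(eB/\delta)$. Since $m_t\ge n/(CL^2)$, condition (3) makes the error at most $1/4$. Thus $\|s^{(t)}\|_\infty\le4^{-t}$.
- Take $J=[p]$ and the second $\Lambda$. Since $m_t\ge n/(4t^2)$, condition (3) makes the error at most $t^2/16$. Thus $\|\zeta^{(t)}_{S^c}\|_\infty\le4^{1-t}t^2/16$.

With probability at least $1-\delta$, these bounds hold for every $t$ and every starting vector $s$. For each $s$, the sum $\zeta=\sum_t\zeta^{(t)}$ then satisfies
$$\|\zeta_S-s\|_\infty\le\frac1{2k},\qquad\|\zeta_{S^c}\|_\infty\le\sum_{t\ge1}\frac{4^{1-t}t^2}{16}<\frac14.$$
Moreover, $\zeta=Z^{\mathsf T}\alpha$ with $\|\alpha\|_\infty\le\max_tCB4^{1-t}/m_t\le CB/n$. So for every $h\in\mathbb R^p$,
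$$|\langle s,h\rangle|\le\frac{\|h_S\|_1}{2k}+\frac{\|h_{S^c}\|_1}4+\Delta,\qquad\Delta:=\frac{CB}n\|Zh\|_1.\tag{9}$$
Summing (9) over $s=e_j$, $j\in S$, and rearranging gives
$$\|h_S\|_1\le\tfrac k2\|h_{S^c}\|_1+2k\Delta.\tag{10}$$

Now let $h=b-\beta$ with $\|b\|_1\le\|\beta\|_1$. Then $\|h_{S^c}\|_1\le-\langle\operatorname{sgn}\beta,h\rangle$. By (9) and (10), the right side is at most $\frac12\|h_{S^c}\|_1+2\Delta$. Hence $\|h_{S^c}\|_1\le4\Delta$, and (10) gives $\|h_S\|_1\le4k\Delta$. ■

## Appendix C. Proofs of Lemma 15 and Theorem 5

**Proof of Lemma 15** Set $M=2\log(eD)$ and $\bar f_v=\langle\bar z,v\rangle$. Apply Theorem 2 with $X=\phi\bar z$, a small constant $\theta$, and
$$\mathcal T=\{v:\|v\|_1\le\sqrt D,\ \mathbb E[\phi^2\bar f_v^2]=1\}.$$
With probability at least $1-\delta/2$, we have $\hat{\mathbb E}[\phi^2\bar f_v^2]\ge1/2$ on $\mathcal T$. By homogeneity, every $v$ then satisfies
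$$\mathbb E[\phi^2\bar f_v^2]\le2\hat{\mathbb E}[\phi^2\bar f_v^2]+\|v\|_1^2/D.$$

Normalize $\|v\|_1=1$. By (4),
$$\mathbb E[\phi^2f_v^2]\le2\mathbb E[\phi^2\bar f_v^2]+8e^{-M}.$$
Pointwise, $\bar f_v^2\le f_v^2+2M|\langle z',v\rangle|$. So (5) gives, with probability at least $1-\delta/2$ and for all such $v$,
$$\hat{\mathbb E}[\phi^2\bar f_v^2]\le\hat{\mathbb E}[\phi^2f_v^2]+8Me^{-M}+4M\log(2p/\delta)/m.$$
Each error term is at most $C/D$. Combining the three displayed inequalities proves the lemma. ■

**Proof of Theorem 5** Take $\phi=1$ and $D=C'B$ in Lemma 15. For every unit $v$ with $\|v\|_1\le4\sqrt k$, Lemma 12 gives $c\lambda\le4\hat{\mathbb E}f_v^2+16C\lambda/C'$. Choose $C'$ large. ■

## Appendix D. Proofs of Lemmas 13 and 16 and Theorem 6

### D.1. Proof of Lemma 13

Let $d=\lceil16\log(2k)\rceil$. There are unit vectors $a_1,\dots,a_k\in\mathbb R^d$ with $|\langle a_j,a_l\rangle|\le1/2$ for $j\ne l$. Indeed, a pair of normalized random sign vectors violates this with probability at most $2e^{-d/8}$, and a union bound applies. With independent $g_0\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_d)$, put
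$$x_j=\sqrt{1-2\epsilon}\,g_0+\sqrt{2\epsilon}\,\langle a_j,g\rangle.$$
The correlations between distinct variables lie in $[1-3\epsilon,1-\epsilon]$.

Let $q\ge0$ be the largest integer with $\binom{d+q}q\le k/2$. Then $q+1\ge c\log(16k)$. This is trivial for $k<4$. For $k\ge4$ and a small universal $\theta$, it follows from
$$\binom{d+\lfloor\theta d\rfloor}{\lfloor\theta d\rfloor}\le\big(e(1+1/\theta)\big)^{\theta d}\le\sqrt k\le k/2.$$

Let $\mathcal H$ be the space of $h\in\mathbb R^k$ such that $\sum_jh_jP(a_j)=0$ for all polynomials $P$ of degree at most $q$. Its orthogonal projector $\Pi$ has trace at least $k/2$.

Given $g_0$, expand in orthonormal Hermite polynomials:
$$z_j=\sum_{m\ge0}c_m(g_0)H_m(\langle a_j,g\rangle).$$
The coefficients do not depend on $j$. Let $\chi_j$ be the part with $m>q$. The other terms form a polynomial of degree at most $q$ in $a_j$, so $f_h=\langle h,\chi\rangle$ for every $h\in\mathcal H$.

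We next show that $\mathbb E\chi_j^2\le C\lambda$. Form $x_j'$ by keeping $g_0$ and replacing $g$ with a copy that has correlation $\varrho=q/(q+1)$ with $g$. Since $\varrho^m\le1/e$ for $m>q$,
$$\mathbb E\log^2|x_j'/x_j|=2\sum_m(1-\varrho^m)\,\mathbb Ec_m(g_0)^2\ge\mathbb E\chi_j^2.$$
The correlation of $x_j$ and $x_j'$ is $\rho=1-2\epsilon/(q+1)$. Their ratio has the Cauchy density
$$\frac{\sqrt{1-\rho^2}}{\pi(1-2\rho u+u^2)}\le\frac{\sqrt{1-\rho^2}}{\pi(|u|-1)^2}.$$
The integral $\int_{\mathbb R}\log^2|u|\,(|u|-1)^{-2}du$ is finite. Therefore $\mathbb E\chi_j^2\le C\sqrt{\epsilon/(q+1)}\le C\lambda$, and
$$\mathbb E\|\Pi\chi\|_2^2\le Ck\lambda.\tag{11}$$

Draw $h$ from the standard Gaussian measure on $\mathcal H$. By (11), the average of $\mathbb Ef_h^2$ is at most $Ck\lambda$. The average of $\|h\|_1$ is $\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge ck$. Thus some nonzero $h$ has $\mathbb Ef_h^2\le C(\lambda/k)\|h\|_1^2$, and we normalize it.

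Finally, (11) says that $\sum_j\mathbb Ef_{\Pi e_j}^2\le Ck\lambda$, while $\sum_j\Pi_{jj}^2\ge k/4$. So some $j$ with $\Pi_{jj}>0$ has $\mathbb Ef_{\Pi e_j}^2\le C\lambda\Pi_{jj}^2$. Take $v=\Pi e_j/\Pi_{jj}$, for which $v_j=1$. ■

### D.2. Proof of Lemma 16

Let $Y=\langle u,\xi-\mu\rangle$ with $u\ne0$. Independence and Lemma 17(2) give $\mathbb EY^4\le C(\mathbb EY^2)^2$. Since $Y$ is centered,
$$\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|=2\mathbb EY_+\le2\sqrt{\mathbb EY^2\cdot\mathbb P(Y\ge0)}.$$
So $\mathbb P(Y\ge0)\ge c_0$ for a universal $c_0>0$. Consequently, every closed halfspace $A$ containing $\mu+a$ has $\mathbb P(\xi+a\in A)\ge c_0$.

Now $\xi_i+a_i=\log|e^{a_i}(t_i+\gamma_i)|$. By data processing, the relative entropy of the law of $\xi+a$ with respect to that of $\xi$ is at most
$$\frac12\sum_i\big[e^{2a_i}-1-2a_i+t_i^2(e^{a_i}-1)^2\big]\le\mathcal D(a).$$
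The inequality uses $e^{2u}-1-2u=(e^u-1)^2+2(e^u-1-u)$ and $e^u-1-u\le u(e^u-1)$. Applying data processing to the indicator of $A$ gives
$$c_0\log\frac1{\mathbb P(\xi\in A)}\le\mathcal D(a)+\log2.$$
If $\mathcal D(a)\le(c_0/4)\log N$, it follows that $\mathbb P(\xi\in A)\ge2^{-1/c_0}N^{-1/4}$.

Halfspaces have VC dimension $n+1\le\sqrt N+1$. By Theorem 3(2), with probability at least $0.99$, the $N$ points meet every closed halfspace of at least this probability. On that event, no point $\mu+a$ as above can be strictly separated from their convex hull. ■

### D.3. Proof of Theorem 6

It suffices to find $b$ with $Zb=Z\beta$ and $\|b\|_1<\|\beta\|_1$. The normalized difference $b-\beta$ is then admissible in Definition 1, so $\tilde\lambda(S)=0$. Both constructions have $N\ge p-k\ge p/2$ extra variables. The assumptions on $p$ and $n$ ensure that $N\ge\max(n^2,C)$.

**Part 1.** Take the $k$ variables and the vector $h$ of Lemma 13. Let the extra variables be standard normal, independent of each other and of the first $k$. Set $\beta=\operatorname{sgn}(h)$ and $\varphi=Zh$. By Markov's inequality, $\|\varphi\|_2^2\le Cn/B$ with probability at least $0.99$.

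Apply Lemma 16, with $t=0$, to the extra columns of $Z$. Let $\varphi_+,\varphi_-\ge0$ be the positive and negative parts of $\varphi$. Since $|e^u-1|\le|u|$ for $u\le0$,
$$\mathcal D(-4\varphi_\pm)\le32\|\varphi\|_2^2.$$
This is below the threshold of Lemma 16 when $n\le cB\log p$. So there are probability vectors $\nu^\pm$, supported on the extra variables, with $Z\nu^\pm=\mu-4\varphi_\pm$. The vector
$$b=\beta-h+\tfrac14(\nu^--\nu^+)$$
satisfies $Zb=Z\beta$ and $\|b\|_1\le\|\beta\|_1-1+\frac12$.

**Part 2.** We may assume that $k$ is even, by decreasing it by one if necessary. Take independent standard normals $g_0,\gamma_1,\gamma_2,\dots$. The relevant variables are
$$\sqrt{1-\epsilon}\,g_0\pm\sqrt\epsilon\,\gamma_j,\qquad j\le k/2,$$
each with exponent $1$. Each extra variable is $\sqrt{1-\epsilon}\,g_0+\sqrt\epsilon\,\gamma_l$, with its own index $l>k/2$. All correlations between distinct variables equal $1-\epsilon$ or $1-2\epsilon$.

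Consider one example, and condition on $t=g_0\sqrt{(1-\epsilon)/\epsilon}$. Put
$$\mu=\mathbb E_\gamma\log|t+\gamma|,\qquad Y_j=\tfrac12\log|t^2-\gamma_j^2|,\qquad a=\frac2k\sum_{j\le k/2}(Y_j-\mu).$$
The $Y_j$ are i.i.d. with mean $\mu$, and $f_\beta/k=\frac12\log\epsilon+\mu+a$. The transformed extra variables are $\frac12\log\epsilon+\log|t+\gamma_l|$.

Lemma 17(3) gives $\mathbb E[a^4\mid t]\le C/(k^2t_*^8)$. Lemma 17(2) gives $\mu\ge\log t_*-C$, so by Jensen's inequality,
$$\mathbb E[e^{4a}\mid t]\le e^{-4\mu}\,\mathbb E_\gamma(t^2-\gamma^2)^2\le C.$$
Using $(e^a-1)^2\le a^2(1+e^{2a})$ and Cauchy–Schwarz, we get
$$\mathbb E\big[a^2+(1+t^2)(e^a-1)^2\mid t\big]\le\frac C{kt_*^2}.$$
The density of $t$ is at most $\sqrt\epsilon$, and $\int_{\mathbb R}t_*^{-2}dt=4$.

Now collect the values of $t$, $\mu$ and $a$ over the $n$ examples into vectors. We have shown that $\mathbb E\mathcal D(a)\le Cn\sqrt\epsilon/k$. For $n\le ck\epsilon^{-1/2}\log p$, the quantity $\mathcal D(a)$ is therefore strictly below the threshold of Lemma 16 with probability at least $0.99$.

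Apply that lemma conditionally on $t$. Since $\mathcal D$ is continuous, $Z\beta/k$ lies in the interior of the convex hull of the extra columns, with probability at least $0.98$. For a small $\theta>0$, the hull then contains $Z\beta/((1-\theta)k)$. This gives $b\ge0$ with $Zb=Z\beta$ and $\|b\|_1=(1-\theta)k$. ■

## Appendix E. Proof of Theorem 9

### E.1. The upper bound

First note that
$$\|\operatorname{top}_k(b)-\beta\|_\infty\le2\|b-\beta\|_\infty.\tag{12}$$
Indeed, if some $j\in S$ is dropped, then some $l\notin S$ is kept, and $|b_j|\le|b_l|\le\|b-\beta\|_\infty$.

We prove that $\|b^r-\beta\|_\infty\le\mathcal E_r$ by downward induction on $r$.

**Initialization.** With probability at least $1-\delta/2$, the first batch satisfies both $\hat{\mathbb E}\eta^2\le4\sigma^2$ and the conclusion of Theorem 5. Then $\beta$ is feasible, so the error $h=\beta-b$ has $\|h_{S^c}\|_1\le\|h_S\|_1$ and $\hat{\mathbb E}f_h^2\le16\sigma^2$. Hence $\|h\|_2\le C\sigma/\sqrt\lambda$. Since $\mathcal E_{T+1}\ge C_1\sigma/\sqrt\lambda$, inequality (12) starts the induction when $C_1$ is large.

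**Batch sizes.** The assumption $n/\ell\ge CBL^7$ implies $n/\ell\ge C'BL^4T^3$, where $C'$ can be made as large as needed. Also $\log(2p/\delta_r)\le Cr\ell$ and $m_r\ge n/(16r^2)$. So every batch is large enough for Lemma 15 with $D=B$ and confidence parameter $\delta_r$.

In round $r$, we use three events for each $j$, each failing with probability at most $\delta_r$. Over all rounds, these failure probabilities sum to at most $\delta/2$.

**Feasibility.** By induction, $\|\beta-b^{r+1}\|_1\le2k\mathcal E_{r+1}=4k\mathcal E_r$. For $\theta=c\lambda^2/\sigma^2$, Lemma 11 gives
$$\mathbb Ee^{\theta\psi(x_j)^2\eta^2}=\mathbb E\big(1-2\theta\sigma^2\psi(x_j)^2\big)^{-1/2}\le e^{C\lambda}.$$
Since $m_r\lambda\ge\log(1/\delta_r)$, a Chernoff bound gives $\hat{\mathbb E}[\psi(x_j)^2\eta^2]\le C_2\sigma^2/\lambda$ for a universal $C_2$. Thus $\beta$ is feasible.

**Variance.** Let $b$ be the point found, and put $h=\beta-b$. Since both $b$ and $\beta$ are feasible,
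$$\|h\|_1\le8k\mathcal E_r,\qquad\hat{\mathbb E}[\psi(x_j)^2f_h^2]\le4C_2\sigma^2/\lambda.$$
Lemma 15 with $\phi=\psi(x_j)/\|\psi\|_\infty$ now gives, for a fresh example,
$$\mathbb E[\psi(x_j)^2(f_h+\eta)^2]\le C\big(\sigma^2/\lambda+B\mathcal E_r^2\big).$$

**Correction.** By Lemma 11, the mean of $\psi(x_j)(f_h+\eta)$ differs from $h_j$ by at most $\kappa\|h\|_1\le\mathcal E_r/32$. The second batch is independent of $h$. By Chebyshev's inequality, each block mean is within two standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is within the same distance with probability at least $1-\delta_r$. Therefore
$$|\tilde b_j-\beta_j|\le\frac{\mathcal E_r}{32}+Cr^{3/2}\sigma\sqrt{\frac\ell{n\lambda}}+C\mathcal E_r\sqrt{\frac{Br^3\ell}n}.$$
These constants do not depend on $C_1$. The second term is at most $\mathcal E_r/8$ for large $C_1$, and the third is at most $\mathcal E_r/8$ for large $C'$. Inequality (12) completes the induction, and the case $r=1$ is the claim. ■

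### E.2. The lower bound

Use $N=\lfloor p/k\rfloor\ge16$ independent copies of the block in Lemma 13, and make any remaining variables independent. For $i\le N$, let $\beta^{(i)}$ equal $\theta v$ on block $i$ and zero elsewhere. These vectors are $k$-sparse and at least $\theta$ apart in $\ell_\infty$.

The relative entropy of the sample under $\beta^{(i)}$ with respect to the sample under $\beta=0$ is
$$\frac{n\theta^2\,\mathbb Ef_v^2}{2\sigma^2}\le\frac{Cn\theta^2\lambda}{\sigma^2}.$$
For $\theta=c\sigma\sqrt{\log N/(n\lambda)}$, this is at most $\frac14\log N$. By Fano's inequality, any rule for identifying a uniformly random $i$ errs with probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac12$. An estimate with $\ell_\infty$ error below $\theta/2$ would identify $i$. Since $\log N\ge c\log p$, the claim follows. ■
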